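# Counting the metastable states of a Hopfield model that stores a sub-extensive number of Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat-bath dynamics of a Hopfield network of $N$ Ising neurons that stores $P$ patterns, with a fraction $p$ of Gaussian entries and the rest binary. The temperature is any fixed $0<T<1$, $P$ diverges, and $P/N$ stays below a small constant depending on $T$. All results hold with high probability over the patterns. For every $p$, the logarithm of the relaxation time is of order $\sqrt{NP}+(1-p)N$. When $(1-p)^2N\ll P\ll N$, we count the metastable states, defined as the modes of the dynamics that survive for a time $t$. For $P\log(N/P)+(1-p)N\ll\log t\ll\sqrt{NP}$, their number is $\exp[P\Sigma(T)+o(P)]$, with $\Sigma$ explicit and positive. Near $T=1$ one has $\Sigma\simeq\frac8{81}(1-T)^6$, the law that Bray and Moore obtained for the Sherrington–Kirkpatrick model. For purely Gaussian patterns, an overlap close to the Mattis value is lost after a time of order $\sqrt{N/P}$, while suitable initial states keep a smaller positive overlap for a time $\exp(c\sqrt{NP})$.

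## I. Introduction

An associative memory works for as long as the network stays close to the pattern it has recalled. In the Hopfield model [2] this is a question about metastable states: how many there are, how long they last, and where they lie. We address it for patterns whose entries do not match the binary nature of the neurons.

The network has $N$ spins $s_i=\pm1$ and the Hamiltonian
$$
H(s)=-\frac1{2N}\sum_{i\ne j}\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu s_is_j=-\frac N2|M(s)|^2+\text{const},\qquad M(s)=\frac1N\sum_i\xi_is_i .\tag{1}
$$
The vectors $\xi_i\in\mathbb R^P$ are the rows of a matrix $\Xi$ with independent entries. The entries are standard Gaussian for $i\le pN$ and uniform in $\{\pm1\}$ otherwise. The component $M_\mu$ is the overlap with pattern $\mu$, and $\alpha=P/N$ is the load.

For $p=1$ and fixed $P$, the free energy is spherically symmetric in $M$, so the Mattis states belong to a continuum [3]. Bovier, van Enter and Niederhauser [5] proved that for $P=2$ a random term of order $\sqrt N$ breaks this symmetry. At positive load, the replica method gives a retrieval phase that shrinks as $p\to1$ [4], and Leuzzi, Patti and Ricci-Tersenghi [1] found a zero-temperature capacity proportional to $(1-p)^2$. They argued that retrieval should survive for a sub-extensive number of Gaussian patterns, and left the description of that phase open. The free energy at positive load is now known rigorously [6,7], but it does not determine the number or the lifetime of metastable states.

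The logarithm of the number of metastable states is called the complexity. Bray and Moore [8] computed it for the Sherrington–Kirkpatrick (SK) model by a non-rigorous count of the mean number of TAP solutions. Gardner [9] counted the zero-temperature stable states of the binary Hopfield model, also in the mean. Biroli and Kurchan [10] developed a dynamical definition, in which metastable states correspond to small eigenvalues of the generator. This is the definition we use. Rigorous counts of critical points exist for spherical models [11–13]. For Ising spin glasses there are rigorous criteria for slow mixing [14]. In the SK model, mixing is exponentially slow at sufficiently low temperature [15], and a stretched-exponential lower bound holds at every $T<1$ [16]. We know of no earlier rigorous computation of a positive complexity, for typical disorder and at positive temperature, in an Ising spin glass with pair interactions.

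The paper is organized as follows. Throughout, $0<T<1$ is fixed, $P\to\infty$, and the load is small. In Sec. II we find the order of the logarithm of the relaxation time for every $p$, and the exact complexity for $(1-p)^2N\ll P\ll N$. The sub-extensive phase turns out to be a glass, with exponentially many states in $P$ and barriers of order $\sqrt{NP}$. In Sec. III we take $p=1$ and show that accurate retrieval is transient, whereas partial retrieval from suitable initial states is long-lived. The counting arguments are in the appendices.

## II. The slow modes of the mixed model

### A. Relaxation time and complexity

Let $\beta=1/T>1$ and $w(s)=2^{-N}e^{\beta N|M(s)|^2/2}$. In the heat-bath dynamics each spin is resampled at rate one from its conditional Gibbs law. The unnormalized Dirichlet form is
$$
\mathcal E_w(F)=\sum_{\{s,s'\}}\frac{w(s)w(s')}{w(s)+w(s')}\,[F(s)-F(s')]^2,\tag{2}
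$$
where $s$ and $s'$ differ by one spin. Let $L$ be the generator and $0=\lambda_1<\lambda_2\le\cdots$ the eigenvalues of $-L$. The relaxation time and the number of metastable states at time $t$ are
$$
\tau=1/\lambda_2,\qquad \mathcal N(t)=\#\{k:\lambda_k\le1/t\}.
$$

The *escape rate* of a set $S$ of configurations is $\mathcal E_w(1_S)/w(S)$. By stationarity, the dynamics started from the Gibbs measure conditioned on $S$ leaves $S$ before time $t$ with probability at most $t$ times this rate. For disjoint sets one has $\mathcal E_w(\sum a_j1_{S_j})\le2\sum a_j^2\mathcal E_w(1_{S_j})$. Hence $n$ disjoint sets with escape rates at most $1/(2t)$ give $\mathcal N(t)\ge n$.

Let $\zeta$ be a standard Gaussian variable. The Mattis overlap $m$ of the Gaussian model is the unique positive solution of
$$
\beta\,\mathbb E\,\mathrm{sech}^2(\beta m\zeta)=1 .\tag{3}
$$
Put $\phi(x)=\log\cosh(\beta mx)$, $\nu_1=\mathbb E\phi'(\zeta)^2$ and $\nu_2=\mathbb E\phi''(\zeta)^2$, and define
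$$
\kappa=\frac{\nu_2}{\nu_1}=\frac{\beta^2m^2\,\mathbb E\,\mathrm{sech}^4(\beta m\zeta)}{1-T},\qquad
\Sigma(T)=\frac12\log\kappa-\frac{\kappa-1}{\kappa+1}.\tag{4}
$$
Since $\phi'$ is odd and not linear, the Gaussian Poincaré inequality gives $\kappa>1$. Thus $\Sigma(T)>0$ for all $0<T<1$.

Below, $p$ may depend on $N$, and we write $\varepsilon=1-p$. The abbreviation "w.h.p." means that the probability over the patterns tends to one as $P\to\infty$. Positive constants $c,C$ depend only on $T$ and on parameters that have been explicitly fixed.

**Theorem 1.** *For each $0<T<1$ there are $\alpha_0,c,C>0$ such that, if $P\to\infty$, $P\le\alpha_0N$ and $p\in[0,1]$, then w.h.p.*
$$
c\,\big[\sqrt{NP}+(1-p)N\big]\le\log\tau\le C\,\big[\sqrt{NP}+(1-p)N\big].
$$

**Theorem 2.** *Fix $0<T<1$ and let $P\to\infty$.*

*(a) Suppose that $P/N\to0$ and that $t=t_N$ satisfies*
$$
P\log(N/P)+(1-p)N\ \ll\ \log t\ \ll\ \sqrt{NP}.\tag{5}
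$$
*Then $P^{-1}\log\mathcal N(t)\to\Sigma(T)$ in probability.*

*(b) For all $\eta,K>0$ there are $b,\alpha_0>0$ such that, if $P\le\alpha_0N$ and $1-p\le K\sqrt{P/N}$, then w.h.p.*
$$
\mathcal N\big(e^{b\sqrt{NP}}\big)\ge e^{P(\Sigma(T)-\eta)} .
$$

The window (5) is non-empty when $(1-p)^2N\ll P\ll N$, and $P$ may diverge arbitrarily slowly. Both theorems also hold for the Metropolis dynamics, whose Dirichlet form is within a factor two of (2).

As $T\to1$, Eq. (3) gives $\beta^2m^2\simeq1-T$, and the Hermite expansion of $\phi$ gives $\kappa-1\simeq\frac43(1-T)^2$. Therefore
$$
\Sigma(T)\simeq\tfrac8{81}(1-T)^6 .
$$
This is the leading term of Ref. [8], prefactor included, with patterns playing the role of spins. As $T\to0$ one finds $\Sigma(T)=\frac12\log\frac4{3\pi T}-1+o(1)$.

### B. Slow modes and wells of the free energy

Let $\mathcal B$ be the closed ball of radius 3 in $\mathbb R^P$. For $z\in\mathcal B$ set
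$$
\Psi(z)=\sum_i\log\cosh(\beta\,\xi_i\cdot z)-\frac{\beta N}2|z|^2,\qquad
\pi_z(s)=\prod_i\frac{e^{\beta s_i\xi_i\cdot z}}{2\cosh(\beta\,\xi_i\cdot z)} .
$$
Completing the square gives
$$
e^{\Psi(z)}\pi_z(s)=w(s)\,e^{-\beta N|z-M(s)|^2/2}.\tag{6}
$$
The free energy is $-\Psi/\beta$, so metastable states lie near maxima of $\Psi$.

For a continuous function $g$ on $\mathcal B$, the *well of depth $h$ at $z$* is the connected component of $\{g>g(z)-h\}$ that contains $z$. Let $\mathcal W_h(g)$ be the largest number of disjoint wells of depth $h$. The wells at $z$ and $z'$ are disjoint exactly when every path between these points meets $\{g\le\min(g(z),g(z'))-h\}$. Consequently
$$
\mathcal W_{h+2\|g-g'\|_\infty}(g)\le\mathcal W_h(g').\tag{7}
$$

The next lemma is deterministic. It combines the path method of Holley and Stroock [18] with the decomposition into product measures used in [19].

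**Lemma 1.** *Let $\ell=P\log(N/P)$. Suppose that $2\le P\le N/3$, $\|\Xi\|\le2\sqrt N$ and $\max_i|\xi_i|\le\ell$. There is $C_0=C_0(T)$ such that, for $h\ge C_0\ell$,*
$$
\mathcal N(e^{h+C_0\ell})\le\mathcal W_h(\Psi)\le\mathcal N(e^{h-C_0\ell}).
$$
*Moreover, if $U$ is a well of $\Psi$ of depth $h$, the set $\{s:M(s)\in U\}$ is non-empty and has escape rate at most $\frac12e^{-h+C_0\ell}$.*

*Proof.* We have $|M|\le2$, $\nabla\Psi(z)=\beta N[\pi_z(M)-z]$ and $\nabla^2\Psi\succeq-\beta N$. In particular $\Psi$ is $CN$-Lipschitz on $\mathcal B$ and decreases radially for $|z|>2$. Fix an $\alpha$-net $\mathcal Z$ of $\mathcal B$ with $N|\mathcal Z|\le e^{C\ell}$, and let $z_s$ be a net point nearest to $M(s)$. By (6),
$$
e^{\Psi(z)}\pi_z\le w\ \text{ for all }z,\qquad w(s)\le e^{CP}e^{\Psi(z_s)}\pi_{z_s}(s).\tag{8}
$$

*Each well gives a slow mode.* Let $z_*$ maximize $\Psi$ on $U$, and let $S=\{s:M(s)\in U\}$. The point $z_*$ is critical, and $\Psi\le\Psi(z_*)-h$ on the boundary of $U$ in $\mathcal B$. Under $\pi_{z_*}$ the vector $M$ has mean $z_*$ and total variance at most $4\alpha$. On the ball $|z-z_*|^2\le8\alpha$ we have $\Psi\ge\Psi(z_*)-4\beta P$, so this ball lies in $U$. Chebyshev's inequality and (8) give $w(S)\ge\frac12e^{\Psi(z_*)}$.

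If $s\in S$ has a neighbor outside $S$, then $M(s)$ is within $2\ell/N$ of the boundary of $U$. Hence $\Psi(z_s)\le\Psi(z_*)-h+C\ell$. Summing (8) over such $s$ gives
$$
\mathcal E_w(1_S)\le N|\mathcal Z|\,e^{\Psi(z_*)-h+C\ell}.
$$
This proves the bound on the escape rate, and with it the right inequality.

*There are no other slow modes.* Let $z_1$ be a global maximum of $\Psi$. Given $z_1,\dots,z_j$, let $z_{j+1}$ be a highest point among those whose well of depth $h$ contains none of them. Such points form a closed set. The wells at the chosen points are disjoint, so the procedure stops after $n\le\mathcal W_h(\Psi)$ steps. Every well of depth $h$ then contains some $z_j$.

For a function $F$ of the spins, put $\bar F(z)=\pi_z(F)$. The form (2) is increasing and homogeneous in the measure. The Efron–Stein inequality and (8) therefore give
$$
\mathrm{Var}_{\pi_z}F\le\mathcal E_{\pi_z}(F)\le e^{-\Psi(z)}\mathcal E_w(F),\qquad
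|\nabla\bar F(z)|^2\le\beta^2\|\Xi\|^2\,\mathrm{Var}_{\pi_z}F .
$$
Suppose that $\bar F(z_j)=0$ for all $j\le n$. Each $z\in\mathcal Z$ is joined to some $z_j$ by a path on which $\Psi>\Psi(z)-h$. Move this path onto the net and erase its loops. The result is a polygonal path of length at most $C|\mathcal Z|$, on which $\Psi\ge\Psi(z)-h-CP$. Integrating $\nabla\bar F$ along it gives $e^{\Psi(z)}\bar F(z)^2\le e^{h+C\ell}\mathcal E_w(F)$. Hence, by (8),
$$
\sum_sw(s)F(s)^2\le e^{CP}\sum_{z\in\mathcal Z}e^{\Psi(z)}\big[\mathrm{Var}_{\pi_z}F+\bar F(z)^2\big]\le e^{h+C\ell}\mathcal E_w(F).
$$
This holds on a subspace of codimension at most $n$. By the min–max principle, $\lambda_{n+1}\ge e^{-h-C\ell}$. ∎

### C. The landscape at small load

For $\alpha\le\alpha_0$, the hypotheses of Lemma 1 hold w.h.p. by standard sub-Gaussian estimates [24].

We also need a chaining bound. Let $Z_1,\dots,Z_n$ be independent continuous random functions on a subset of the ball of radius 5 in $\mathbb R^{2P}$. Suppose that their sub-exponential norms satisfy $\|Z_i(x)\|_{\psi_1}\le A$ and $\|Z_i(x)-Z_i(x')\|_{\psi_1}\le A|x-x'|$. Then for $y\ge1$, with probability at least $1-2e^{-yP}$,
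$$
\sup_x\Big|\sum_{i\le n}[Z_i(x)-\mathbb EZ_i(x)]\Big|\le CAy\,(\sqrt{nP}+P).\tag{9}
$$
To prove it, apply Bernstein's inequality to the at most $e^{CkP}$ links between nets of mesh $2^{-k}$ and $2^{-k+1}$, and sum over $k$.

Let $\Psi^G$ be the function $\Psi$ after the $\varepsilon N$ binary rows have been replaced by fresh Gaussian rows. Write
$$
\Psi^G(z)=N\Phi(|z|)+\sqrt{NP}\,\tilde f(z),\qquad \Phi(r)=\mathbb E\log\cosh(\beta r\zeta)-\frac{\beta r^2}2 .
$$
Let $\Delta(z)$ be the mean of $\log\cosh(\beta\xi\cdot z)$ for a binary row, minus its mean for a Gaussian row. The first three moments of the two kinds of entries agree. Replacing one coordinate at a time therefore gives $|\Delta(z)|\le C\|z\|_4^4$.

Apply (9) to $(\xi_i\cdot v)\tanh(\beta\xi_i\cdot z)$ with $|v|\le1$, and to $\log\cosh(\beta\xi_i\cdot z)$ on the exchanged rows. We obtain, w.h.p. and uniformly on $\mathcal B$,
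$$
|\tilde f|+|\nabla\tilde f|\le C,\qquad |\Psi-\Psi^G-\varepsilon N\Delta|\le C(\sqrt{\varepsilon NP}+P).\tag{10}
$$

Gaussian integration by parts gives $\Phi'(r)=\beta r\,[\beta\,\mathbb E\,\mathrm{sech}^2(\beta r\zeta)-1]$. This has the sign of $m-r$, and $|\Phi'(r)|\ge cr|r-m|$ on $[0,3]$. So if $r'$ lies between $r$ and $m$, and $u$ is a unit vector,
$$
\Psi^G(r'u)-\Psi^G(ru)\ge cN(r-r')^2-C\sqrt{NP}\,|r-r'|\ge-CP.\tag{11}
$$
Up to errors of order $P$, the landscape is therefore described by the following function on the unit sphere $\mathbb S\subset\mathbb R^P$, in which all rows are Gaussian:
$$
f(u)=\tilde f(mu)=\frac1{\sqrt{NP}}\sum_{i=1}^N\big[\phi(\xi_i\cdot u)-\mathbb E\phi(\zeta)\big].
$$
The law of $f$ is invariant under rotations.

### D. The number of wells

Let $B(v,\rho)\subset\mathbb S$ be the closed cap of center $v$ and angular radius $\rho$. We write $|\cdot|$ for the uniform probability measure on $\mathbb S$, and $|B_\rho|$ for the measure of a cap. Concavity of the sine gives
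$$
|B_{a\rho}|\le a^P|B_\rho|\quad(a\ge1),\qquad |B_\rho|\ge(\rho/\pi)^P.\tag{12}
$$
For radii $\rho<\rho'$ and a function $g$ on $\mathbb S$, define
$$
Dg(v)=\max_{B(v,\rho)}g-\max_{\partial B(v,\rho')}g .
$$

**Proposition 1.** *Let $n_{\max}$ be the number of local maxima of $f$. If $P\to\infty$ and $P/N\to0$, then $\mathbb E\,n_{\max}\le e^{P\Sigma+o(P)}$.*

**Proposition 2.** *For each $0<\eta<1$ there are $c_\eta,\rho_\eta>0$ with the following property. Let $0<\rho\le\rho_\eta$ and $\rho'=(1+\eta)\rho$. There is $\alpha_0>0$ such that, if $P\to\infty$ and $P\le\alpha_0N$, then w.h.p. the set $\mathcal V=\{v:Df(v)\ge c_\eta\rho^2\}$ satisfies*
$$
|\mathcal V|\ge e^{P(\Sigma-\eta)}|B_\rho| .
$$

Proposition 1 is proved in Appendix A, and Proposition 2 in Appendices B and C.

*Proof of Theorem 2(b).* We may assume $\eta<1$. Take $\mathcal V$ from Proposition 2 and let $\mathcal V'=\{v\in\mathcal V:\|v\|_4\le\rho\}$. By rotation invariance, the expected fraction of $\mathcal V$ that is discarded is at most $|\{\|v\|_4>\rho\}|\le3/(P\rho^4)$. So w.h.p. $|\mathcal V'|\ge|\mathcal V|/2$.

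For $v\in\mathcal V$, consider the cone $\Gamma_v=\{ru:0\le r\le3,\ u\in B(v,\rho')\}$. Let $\partial\Gamma_v$ be its boundary in $\mathcal B$, which includes the origin. By (11),
$$
\max_{\Gamma_v}\Psi^G-\max_{\partial\Gamma_v}\Psi^G\ge c_\eta\rho^2\sqrt{NP}-CP.\tag{13}
$$
If $v\in\mathcal V'$, then $\|z\|_4\le9\rho$ on $\Gamma_v$. On this cone, (10) gives
$$
|\Psi-\Psi^G|\le C\sqrt{NP}\,\big(K\rho^4+\sqrt K\alpha^{1/4}+\sqrt\alpha\big).
$$
Choose first $\rho$ and then $\alpha_0$ small. For all $v\in\mathcal V'$ we then have
$$
\max_{\Gamma_v}\Psi-\max_{\partial\Gamma_v}\Psi\ge h:=\tfrac12c_\eta\rho^2\sqrt{NP}.
$$

We now select wells in order of decreasing height. Given $z_1,\dots,z_{j-1}$, consider the $v\in\mathcal V'$ for which $\Gamma_v\setminus\partial\Gamma_v$ contains none of these points. Among them let $v_j$ maximize $\max_{\Gamma_v}\Psi$, and let $z_j$ be a maximum point in $\Gamma_{v_j}$. Any path from $z_j$ to an earlier point meets $\partial\Gamma_{v_j}$, so the wells of depth $h$ at these points are disjoint. Each step removes from $\mathcal V'$ at most one cap of radius $\rho'$. By (12),
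$$
\mathcal W_h(\Psi)\ge|\mathcal V'|/|B_{\rho'}|\ge\tfrac12e^{P(\Sigma-2\eta)}.
$$
Finally, $\ell/\sqrt{NP}=\sqrt\alpha\log(1/\alpha)$, so $C_0\ell\le h/2$ for small $\alpha_0$. Lemma 1 gives the claim, after renaming $\eta$. ∎

*Proof of Theorem 2(a).* The lower bound follows from (b), because $\mathcal N$ is non-increasing.

For the upper bound, start at any point $ru$ and move radially to $mu$. Then move along the sphere, within the component of $\{f>f(u)-(NP)^{-1/2}\}$ that contains $u$, to a highest point $u'$ of that component. By (11), $\Psi^G$ never drops by more than $CP+1$ along this path. So for a suitable $C_1$, every well of $\Psi^G$ of depth $C_1P$ contains a point $mu'$ with $u'$ a local maximum of $f$. Thus $\mathcal W_{C_1P}(\Psi^G)\le n_{\max}$.

By (10), $\|\Psi-\Psi^G\|_\infty\le C(\varepsilon N+P)$. Eq. (7) and Lemma 1 then give $\mathcal N(t)\le n_{\max}$ whenever $\log t\ge C(\ell+\varepsilon N)$. Proposition 1 and Markov's inequality finish the proof. ∎

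### E. From glassy barriers to retrieval barriers

*Proof of Theorem 1.* By (10),
$$
\Psi(z)=N[\Phi(|z|)+\varepsilon\Delta(z)]+O(\sqrt{NP}).\tag{14}
$$
For $P\ge2$, the function $N\Phi(|z|)$ has connected superlevel sets. By (7), $\mathcal W_h(\Psi)=1$ for $h=C(\sqrt{NP}+\varepsilon N)$. Lemma 1 gives the upper bound.

For the lower bound, suppose first that $\varepsilon\ge K\sqrt\alpha$, with $K$ a large constant. The barrier then surrounds a pattern, as in the binary model [17]. Let $e_\mu$ be the coordinate vectors, and put $\Phi_\varepsilon(r)=\Phi(r)+\varepsilon\Delta(re_1)$. Let $r_*$ maximize $\Phi_\varepsilon$ on $[0,3]$.

The function $x\mapsto\log\cosh(\beta\sqrt x)$ is strictly concave. Jensen's inequality gives $\Delta(re_1)\ge0$, and $\Delta(ru)\le\Delta(re_1)$ for all unit vectors $u$. In particular $\Phi_\varepsilon(r_*)\ge\Phi(m)>0$. On the other hand, $\Phi_\varepsilon(r)\le\beta^2r^2/2\le\Phi(m)/2$ for $r$ below some constant $r_0>0$.

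Now let $u_1=1/\sqrt2$. For a binary row $\xi$, the variable $(\xi\cdot u)^2$ has mean 1, variance $2(1-\|u\|_4^4)\ge1$, and bounded fourth moment. These laws form a relatively compact family with no degenerate limit. So Jensen's inequality is uniformly strict:
$$
\Delta(ru)\le\Delta(re_1)-c\qquad(r_0\le r\le3).
$$
On the cone $z_1=|z|/\sqrt2$, the bracket in (14) is therefore at most $\Phi_\varepsilon(r_*)-c\varepsilon$. This cone separates $r_*e_1$ from $-r_*e_1$. For large $K$ it follows that $\mathcal W_{c\varepsilon N/2}(\Psi)\ge2$, and Lemma 1 gives $\log\tau\ge c\varepsilon N/4$.

If $\varepsilon\le K\sqrt\alpha$, Theorem 2(b) with $\eta=\Sigma/2$ gives $\log\tau\ge b\sqrt{NP}$. The two cases together prove the lower bound. ∎

## III. Retrieval of Gaussian patterns

We now ask how well, and for how long, the network can hold a given pattern.

**Theorem 3.** *Let $p=1$ and $0<T<1$. There are $0<m_-<m_+<m$ and $\alpha_0,c,C>0$ such that, if $P\to\infty$ and $P\le\alpha_0N$, then w.h.p. the following holds for every $\mu\le P$.*

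*(a) Let $\theta_\mu$ be the first time at which $M_\mu<m_+$. From every initial configuration, the mean of $\theta_\mu$ is at most $C\sqrt{N/P}$. From $s=\mathrm{sign}\,\xi^\mu$, it is at least $c\sqrt{N/P}$.*

*(b) There is an initial configuration from which $M_\mu\ge m_-$ at all times up to $e^{c\sqrt{NP}}$, with probability at least $1-e^{-c\sqrt{NP}}$.*

### A. The Mattis states drift

*Proof of (a).* The local field is $h_i=\xi_i\cdot M-|\xi_i|^2s_i/N$, and
$$
LM=\frac1N\sum_i\xi_i(\tanh\beta h_i-s_i).
$$
W.h.p. $\|\Xi\|\le2\sqrt N$ and $\sum_i|\xi_i|^4\le CNP^2$. Hence $LM=\nabla\Psi(M)/(\beta N)+O(\alpha)$. Each jump of $M$ has length at most $4/\sqrt N$, and the squared lengths of the $N$ possible jumps sum to $O(\alpha)$.

Let $g$ have a bounded Lipschitz gradient on $\{m/4\le|z|\le3\}$, and write $\hat z=z/|z|$. At $z=M(s)$ with $|z|\ge m/2$, Taylor's formula gives
$$
\beta\,Lg(M)=\Phi'(|z|)\,\hat z\cdot\nabla g+\sqrt\alpha\,\nabla\tilde f\cdot\nabla g+O(\alpha).\tag{15}
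$$

Condition on pattern $\mu$. The components of $\nabla\tilde f(me_\mu)$ orthogonal to $e_\mu$ are then independent centered Gaussians of variance $\beta^2(NP)^{-1}\sum_i\tanh^2(\beta m\xi_i^\mu)$. So, except with probability $e^{-cP}$, there is a unit vector $n\perp e_\mu$ with $n\cdot\nabla\tilde f(me_\mu)\ge c_0$, where $c_0=c_0(T)>0$.

For fixed small $\delta$, apply (9) with $A=C\delta$ to
$$
(\xi_i\cdot v)\big[\tanh(\beta\xi_i\cdot(me_\mu+\delta x))-\tanh(\beta m\xi_i^\mu)\big],\qquad|v|,|x|\le1 .
$$
Except with probability $2e^{-P}$, this gives $|\nabla\tilde f(z)-\nabla\tilde f(me_\mu)|\le C\delta$ for $|z-me_\mu|\le\delta$. Both estimates hold w.h.p. for all $\mu$ at once.

Take $g_1(z)=n\cdot\hat z-(|z|-m)^2$. For this function the first term in (15) is $-2(|z|-m)\Phi'(|z|)\ge0$. Also $\nabla g_1(me_\mu)=n/m$, so we can fix $\delta$ such that $\nabla\tilde f\cdot\nabla g_1\ge c_0/(2m)$ for $|z-me_\mu|\le\delta$. Choose $m_+\in(m/2,m)$ and $\delta'>0$ so that
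$$
z_\mu\ge m_+\ \text{ and }\ |z|\le m+\delta'\quad\text{imply}\quad|z-me_\mu|\le\delta .
$$
If instead $|z|>m+\delta'$, the first term in (15) is at least a positive constant. In both cases $Lg_1\ge c\sqrt\alpha$ before time $\theta_\mu$, provided $\alpha_0$ is small. Since $g_1$ is bounded, Dynkin's formula gives $\mathbb E\theta_\mu\le C/\sqrt\alpha$.

For the lower bound, take $g_2(z)=|\hat z-e_\mu|^2+(m-|z|)_+^2$. The first term in (15) is now non-positive, so $Lg_2\le C\sqrt\alpha$ before $\theta_\mu$. At time $\theta_\mu$ we have $g_2\ge c$.

W.h.p. $M(\mathrm{sign}\,\xi^\mu)=\sqrt{2/\pi}\,e_\mu+O(\sqrt\alpha)$ for all $\mu$. Moreover $m=\mathbb E\,\zeta\tanh(\beta m\zeta)<\sqrt{2/\pi}$. So $g_2\le C\alpha$ initially, and Dynkin's formula gives $\mathbb E\theta_\mu\ge c/\sqrt\alpha$. ∎

### B. Every pattern overlaps a long-lived state

*Proof of (b).* Apply Proposition 2 with $\eta=\min(1/2,\Sigma/4)$ and a fixed small $\rho$. By (12), w.h.p. $|\mathcal V|\ge|B_{(1+3\eta)\rho}|$.

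Among sets of given measure, caps have the smallest neighborhoods (Lévy's isoperimetric inequality [24]). Hence the directions within angle $\pi/2-(1+2\eta)\rho$ of $\mathcal V$ have measure at least $|B_{\pi/2+\eta\rho}|\ge1-e^{-cP}$. The law of $\mathcal V$ is rotation invariant. A union bound shows that w.h.p. every $e_\mu$ is within this angle of some $v\in\mathcal V$. The whole cap $B(v,\rho')$ then lies within angle $\pi/2-\eta\rho$ of $e_\mu$.

Let $U$ be the well of depth $h=\frac12c_\eta\rho^2\sqrt{NP}$ at a maximum point of $\Psi$ in $\Gamma_v$. By (13), $U\subset\Gamma_v$. By (10), $\Phi(|z|)\ge\Phi(m)-C\sqrt\alpha$ on $U$, so $|z|\ge m/2$ there. Therefore
$$
z_\mu\ge m_-:=\tfrac m2\sin(\eta\rho)\qquad\text{on }U .
$$
By Lemma 1, the set $\{s:M(s)\in U\}$ has escape rate at most $e^{-h/2}$. At least one of its configurations thus leaves it before time $e^{h/4}$ with probability at most $e^{-h/4}$. ∎

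## IV. Conclusions

At leading order, a network with $1\ll P\ll N$ Gaussian patterns has a flat sphere of equivalent states. At order $\sqrt{NP}$ this sphere is a glassy landscape, at every temperature $0<T<1$. Its slope moves the network away from each Mattis state in about $\sqrt{N/P}$ sweeps. Its wells number $e^{P\Sigma(T)+o(P)}$, and they are numerous enough that every pattern has a positive overlap with a deep one. Binary entries add retrieval barriers of order $(1-p)N$. These match the glassy barriers when $P/N$ is of order $(1-p)^2$, the scale of the capacity found in [1].

Several questions remain open. We have not determined the largest overlap that can be held for a long time, which lies between $m_-$ and $m_+$. We have not shown that the long-lived states of Theorem 3(b) are reached from the pattern itself. At small extensive load we have only the lower bound on the complexity, and the exact count does not cover a fixed $p<1$.

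## Appendix A: Local maxima of the Hopfield landscape

Let $\mathrm{sc}$ be the semicircle law on $[-r_c,r_c]$, where $r_c=2\sqrt{\nu_2}$. For $r\ge r_c$ define
$$
\omega(r)=\int\log(r-x)\,\mathrm{sc}(dx),\qquad
I(r)=\frac12\log\frac e{\nu_1}+\omega(r)-\frac{r^2}{2(\nu_1+\nu_2)} .
$$
One has $\omega(r_c)=\frac12\log(e\nu_2)$ and $\omega'\le\nu_2^{-1/2}$. Since $\nu_2>\nu_1$, the function $I$ is decreasing, and $I(r_c)=\Sigma$. We will also use
$$
\mathrm{Area}(\mathbb S)\,(2\pi/P)^{-(P-1)/2}=e^{P/2+o(P)}.\tag{A1}
$$

*Proof of Proposition 1.* We use the Kac–Rice formula for sums of ridge functions, as in Maillard, Ben Arous and Biroli [20]. By symmetry it suffices to work at $u=e_1$. Let $y$ be the first column of $\Xi$, and let $W$ consist of the other columns. Put
$$
\mathsf D=\mathrm{diag}\,\phi''(y_i),\qquad \hat\nu_1=\frac1N\sum_i\phi'(y_i)^2,\qquad R=\frac1{\sqrt{NP}}\sum_i[y_i\phi'(y_i)-\phi''(y_i)] .
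$$
The spherical gradient of $f$ is $(NP)^{-1/2}W^\top\phi'(y)$. Its spherical Hessian is $(NP)^{-1/2}(W^\top\mathsf DW-\mathrm{tr}\,\mathsf D)-R$, where scalars stand for multiples of the identity.

The gradient is a submersion as a function of $W$ whenever $y\ne0$, so $f$ is almost surely Morse by Sard's theorem. Given $y$, the gradient is centered Gaussian with covariance $\hat\nu_1/P$. Conditioning it to vanish replaces $W$ by $QW$, where $Q$ projects onto the orthogonal complement of $\phi'(y)$. The Kac–Rice formula and (A1) give
$$
\mathbb E\,n_{\max}\le e^{P/2+o(P)}\,\mathbb E\big[\hat\nu_1^{-(P-1)/2}\det(R-Y)\,1\{Y\preceq R\}\big],\qquad
Y=\frac{W^\top Q\mathsf DQW-\mathrm{tr}\,\mathsf D}{\sqrt{NP}} .\tag{A2}
$$

Bernstein's inequality and a net give $\mathbb P(|R|+\|Y\|>x)\le e^{-cPx}$ for $x\ge C$. Also $\mathbb P(\hat\nu_1<x)\le(Cx)^{N/4}$, because this event forces $\phi'(y_i)^2<2x$ for half of the indices. So the integrand in (A2) has second moment at most $C^P$. By Cauchy–Schwarz, we may discard events of probability $e^{-C'P}$ with $C'$ large. In particular we may assume $|R|+\|Y\|\le C$.

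We use the following semicircle law [21]. Let $B$ be a deterministic non-negative $N\times N$ matrix of bounded norm, whose spectral distribution converges to a law with second moment $\nu_2$. If $P\to\infty$ and $P/N\to0$, the spectral distribution of $(NP)^{-1/2}(W^\top BW-\mathrm{tr}\,B)$ converges in probability to $\mathrm{sc}$.

We apply this with $B=Q\mathsf DQ$, for which $\mathrm{tr}\,B=\mathrm{tr}\,\mathsf D+O(1)$. Outside an event of probability $e^{-cN}$, both $\hat\nu_1$ and the spectral distribution of $B$ are within any prescribed distance of their limits. For a 1-Lipschitz function $\chi$, the statistic $P^{-1}\mathrm{tr}\,\chi(Y)$ is $C/P$-Lipschitz in $W$ on $\{\|W\|\le2\sqrt N\}$. Gaussian concentration then shows that the spectral distribution of $Y$ is within any prescribed distance of $\mathrm{sc}$, outside an event of probability $e^{-c\min(N,P^2)}$. These events can be discarded.

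Fix $\iota>0$. On the remaining event, $Y\preceq R$ forces $R\ge r_c-\iota$. By upper semicontinuity of the logarithmic potential, the integrand is at most
$$
\exp P\big[-\tfrac12\log\nu_1+\omega(\max(R,r_c))+\iota\big].
$$
The summands of $R$ are centered and sub-Gaussian, and Gaussian integration by parts shows that their variance is $\nu_1+\nu_2$. Since $P/N\to0$, Chernoff's bound gives, for fixed $r>0$,
$$
\mathbb P(R\ge r)\le\exp\Big[-\frac{Pr^2}{2(\nu_1+\nu_2)}+o(P)\Big].
$$
Split the range of $R$ into intervals of length $\iota$, and let $\iota\to0$. This gives $\limsup P^{-1}\log\mathbb E\,n_{\max}\le\sup_{r\ge r_c}I(r)=\Sigma$. ∎

## Appendix B: Stable maxima of the associated spherical spin glass

The covariance of $f$ is $\nu(u\cdot v)/P$, where
$$
\nu(q)=\sum_{k\ge2}c_kq^k,\qquad c_k=\frac{(\mathbb E\phi^{(k)}(\zeta))^2}{k!}.
$$
Only even $k$ occur. We have $c_2>0$, and $c_k>0$ for some $k\ge4$. The $c_k$ decay faster than any power, because all derivatives of $\phi$ are square integrable. Moreover $\nu'(1)=\nu_1$ and $\nu''(1)=\nu_2$.

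The Gaussian field with this covariance is
$$
X(u)=P^{-1/2}\sum_k\sqrt{c_k}\,\langle\mathbf g_k,u^{\otimes k}\rangle ,
$$
where the $\mathbf g_k$ are independent standard Gaussian tensors. Let $\Theta$ be the supremum of the absolute values of the first three derivatives of $X$ along unit-speed geodesics of $\mathbb S$. The injective norm of $\mathbf g_k$ has mean at most $Ck\sqrt P$. So $\mathbb E\Theta\le C$, and Gaussian concentration gives
$$
\mathbb P(\Theta>x)\le e^{-cPx^2}\qquad(x\ge C).\tag{B1}
$$
Call a critical point $u$ of $X$ on $\mathbb S$ *$\gamma$-stable* if its spherical Hessian is at most $-\gamma$. With $d$ the angular distance, Taylor's formula gives
$$
X(u')\le X(u)-\tfrac\gamma4\,d(u,u')^2\qquad\text{for }d(u,u')\le\gamma/\Theta.\tag{B2}
$$
In particular, distinct $\gamma$-stable points are more than $\gamma/\Theta$ apart.

**Lemma 2.** *For each $\eta>0$ there are $\gamma,\Theta_0>0$ such that, with probability at least $e^{-o(P)}$, one has $\Theta\le\Theta_0$ and $X$ has at least $e^{P(\Sigma-\eta)}$ $\gamma$-stable points.*

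The proof is a second moment computation in which the radial derivative is fixed and the energy is left free. Belius and Schmidt [13] discovered that the two moments then match on the exponential scale for arbitrary mixtures. We give a direct proof of the case we need.

*Proof.* Let $r=r_c+2\gamma$, with $\gamma$ so small that $I(r)>\max(0,\Sigma-\eta)$. Let $n_\gamma$ count the $\gamma$-stable points whose radial derivative $R=u\cdot\nabla X(u)$ lies in $[r,r+1/P]$. Here $\nabla$ is the Euclidean gradient.

*First moment.* At a fixed point, the tangential gradient, $R$ and the tangential block $Y$ of the Euclidean Hessian are independent. The first has covariance $\nu_1/P$, and the second has variance $(\nu_1+\nu_2)/P$. The third is a GOE matrix with limiting law $\mathrm{sc}$, whose largest eigenvalue tends to $r_c$. The spherical Hessian is $Y-R$.

The variable $\mathrm{tr}\log\max(R-Y,\gamma)$ is $O(1)$-Lipschitz in the standard Gaussians defining $Y$. For each fixed $j$ and $R\in[r,r+1/P]$, Gaussian concentration therefore gives
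$$
\mathbb E\big[\det(R-Y)^j\,1\{R-Y\succeq\gamma\}\big]=e^{jP\omega(r)+o(P)}.\tag{B3}
$$
The Kac–Rice formula [25] and (A1) yield $\mathbb En_\gamma=e^{PI(r)+o(P)}$.

*Nearly parallel pairs.* The field is even, so the pairs $v=\pm u$ contribute $2n_\gamma$ to $n_\gamma^2$. Separation gives $n_\gamma\le(C+C\Theta/\gamma)^P$. By (B1), $\mathbb E[n_\gamma^2;\Theta>\Theta_0]\le1$ for large $\Theta_0$. When $\Theta\le\Theta_0$, all other pairs have $|u\cdot v|\le q_0$, for some constant $q_0<1$.

*Other pairs.* Fix $u\cdot v=q$ with $|q|\le q_0$. We have
$$
P\,\mathbb E\big[(a\cdot\nabla X(u))(a'\cdot\nabla X(v))\big]=\nu'(q)\,a\cdot a'+\nu''(q)\,(a\cdot v)(a'\cdot u).\tag{B4}
$$
The pair $(\nabla X(u),\nabla X(v))$ is non-degenerate, because the gradients of a homogeneous polynomial of degree $k\ge4$ can be prescribed at two non-parallel points.

The blocks of the two Euclidean Hessians orthogonal to $u$ and $v$ are GOE matrices independent of both gradients. The determinant of a positive definite matrix is at most a diagonal entry times the complementary minor. The diagonal entry left over here has bounded conditional mean and variance, uniformly in $|q|\le q_0$. By (B3) and Hölder's inequality, the two determinants in the Kac–Rice formula contribute at most $e^{2P\omega(r)+o(P)}$.

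Put $\hat q=\nu'(q)/\nu_1$. Compared with two independent points, the volume of pairs contributes a factor $(1-q^2)^{P/2}$. The gradient components orthogonal to $u,v$ contribute $(1-\hat q^2)^{-P/2}$. Up to subexponential factors, these two give $A^{-P/2}$, where
$$
A=\frac{1-\hat q^2}{1-q^2}.
$$

It remains to bound the density of the four gradient components in the plane of $u$ and $v$, at $\nabla X(u)=ru$ and $\nabla X(v)=rv$. Varying the radial derivatives by $1/P$ changes this density by a bounded factor. Choose $a,a'$ in the plane with $a\cdot u=a'\cdot v=1$ and $a\cdot v=a'\cdot u=x$. The linear form $a\cdot\nabla X(u)+a'\cdot\nabla X(v)$ then takes the value $2r$. By (B4), its variance is $2\nu_1[\kappa+V(x)]/P$, where
$$
V(x)=\frac{(1-q\hat q)(1+x^2)-2(q-\hat q)x}{1-q^2}+\frac{\nu''(q)}{\nu_1}x^2 .
$$
By Cauchy–Schwarz, the density is at most $\exp[-Pr^2/(\nu_1(\kappa+V(x)))+o(P)]$.

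Let $\Omega\ge0$ be any number with $\min_xV(x)\le1+\Omega$. Collecting the factors, the pairs at overlap $q$ contribute at most
$$
(\mathbb En_\gamma)^2\exp P\Big[\frac{r^2}{r_c^2}F-\frac12\log A+o(1)\Big],\qquad
F=\frac{4\kappa\,\Omega}{(1+\kappa)(1+\kappa+\Omega)}.\tag{B5}
$$

*The exponent is non-positive.* Write $\hat q=q\,G(q^2)$. The series $G$ has non-negative coefficients, with $G(1)=1$ and $0<G(0)<1$. Also $\kappa=1+2G'(1)$. Set
$$
\delta=1-G(q^2),\qquad\sigma=\frac\delta{1-q^2},\qquad y=\sigma q^2,\qquad\text{so that }\sigma=y+\delta .
$$
Convexity gives $G'(q^2)\le\sigma\le G'(1)$. Hence $\nu''(q)/\nu_1\le1-\delta+2y$ and $\kappa\ge1+2\sigma$. Direct substitution gives
$$
A=1+y(2-\delta),\qquad V(x)\le1+y-2q\sigma x+(2-\delta+3y)x^2 .
$$
Minimizing in $x$, we may take
$$
\Omega=\frac{2y(1+y-\delta)}{2-\delta+3y}\le y .
$$
At $q=0$ both $F$ and $\log A$ vanish, so assume $q\ne0$. For fixed $\Omega$, $F$ decreases in $\kappa$ when $\kappa^2\ge1+\Omega$. We may therefore replace $\kappa$ by $1+2\sigma$ to bound $F$ from above. This gives
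$$
2y(1+2\sigma)\Big[\frac1F-\frac{A+1}{A-1}\Big]\ge\frac{(1+\sigma)^2(2-\delta+3y)}{1+y-\delta}-y(1+3\sigma)-\frac{4(1+2\sigma)}{2-\delta}.\tag{B6}
$$
For $0\le\delta<1$ and $y\ge0$ we have
$$
\frac{(1+\sigma)^2}{1+y-\delta}=1+y+3\delta+\frac{4\delta^2}{1+y-\delta},\qquad
\frac{2-\delta+3y}{1+y-\delta}\ge2,\qquad\frac4{2-\delta}\le2+\delta+\delta^2 .
$$
The right side of (B6) is thus at least
$$
\begin{aligned}
&(1+y+3\delta)(2-\delta+3y)+8\delta^2-y(1+3\sigma)-(1+2\sigma)(2+\delta+\delta^2)\\
&\qquad=y\delta(3-2\delta)+2\delta^2(1-\delta)\ \ge\ 2\delta^2(1-\delta).
\end{aligned}
$$
It follows that
$$
\Big[1+\frac{(2-\delta)\,\delta^2(1-\delta)}{(A+1)(1+2\sigma)}\Big]F\ \le\ \frac{A-1}{A+1}\ \le\ \frac12\log A .
$$
For $|q|\le1/2$, the bracket exceeds 1 by a constant, since $\delta$ stays away from 0 and 1. For $|q|\ge1/2$ we have $A\ge1+(1-G(0))/4$, so the last inequality gains a constant factor. Therefore $(1+\iota)F\le\frac12\log A$ for all $|q|<1$, where $\iota>0$ depends only on $T$.

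Choose $\gamma$ so small that $r^2\le(1+\iota)r_c^2$. Then (B5) gives $\mathbb En_\gamma^2\le e^{o(P)}(\mathbb En_\gamma)^2$. By the Paley–Zygmund inequality, $n_\gamma\ge\frac12\mathbb En_\gamma$ with probability at least $e^{-o(P)}$. By (B1), this remains true after intersecting with $\{\Theta\le\Theta_0\}$. ∎

## Appendix C: From the spherical spin glass to the Hopfield model

Lemma 2 gives only a subexponentially small probability, and it concerns $X$ instead of $f$. We address both points with a single smooth functional. The use of concentration to strengthen a second moment bound goes back to Frieze, and appears for spherical spin glasses in work of Huang and Sellke [23]. The comparison of $f$ with $X$ is a version of Lindeberg's method [22].

*Proof of Proposition 2.* Take $\gamma,\Theta_0$ from Lemma 2, applied with $\eta/4$. Increase $\Theta_0$ so that $\Theta_0\ge\gamma$ and $f$ is w.h.p. $\Theta_0$-Lipschitz, as (10) allows. Set
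$$
\rho_\eta=\frac\gamma{3\Theta_0},\qquad c_\eta=\frac{\gamma\eta^2}{16},\qquad b=c_\eta\rho^2 .
$$
On the event of Lemma 2, the caps $B(u,\rho)$ around the $\gamma$-stable points are disjoint. If $v$ lies in such a cap, every point of $\partial B(v,\rho')$ is at distance between $\eta\rho$ and $3\rho$ from $u$. So (B2) gives $DX(v)\ge4b$. On that event,
$$
|\{DX\ge4b\}|\ge e^{P(\Sigma-\eta/4)}|B_\rho|.\tag{C1}
$$

*A smooth count.* Define $\tilde Dg$ by replacing each of the two maxima in $Dg$ by $(\Lambda P)^{-1}\log\langle e^{\Lambda Pg}\rangle$. The average is uniform on the cap, or on the boundary of the larger cap. In either set, the $x$-neighborhood of a point has relative measure at least $(cx)^P$ for $x\le\rho$. So if $g$ is $\Theta_0$-Lipschitz, each maximum changes by at most $\Theta_0x+\Lambda^{-1}\log(1/(cx))$. Fix $\Lambda$, independently of $P$, so that $|\tilde Dg-Dg|\le b$ for all such $g$.

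Let $L_0=1+\log(\pi/\rho)$. Let $\psi$ be smooth and non-decreasing, equal to $-L_0$ on $(-\infty,2b]$ and to $0$ on $[3b,\infty)$. Define
$$
\mathcal F(g)=\frac1P\log\int_{\mathbb S}e^{P\psi(\tilde Dg(v))}\,dv ,
$$
where $dv$ is the uniform probability measure. For $\Theta_0$-Lipschitz $g$, Eq. (12) gives
$$
|\{Dg\ge4b\}|\le e^{P\mathcal F(g)}\le|\{Dg\ge b\}|+e^{-P}|B_\rho|.\tag{C2}
$$
The functional $\mathcal F$ is bounded. For all continuous $g$ and $Z$ it satisfies
$$
\Big|\frac{d^j}{dx^j}\mathcal F(g+xZ)\Big|\le CP^{j-1}\|Z\|_\infty^j,\qquad j=1,2,3.\tag{C3}
$$
Indeed, bounds of this form hold for evaluation at a point. They are preserved by linear combinations, by composition with $\psi$, and by the operation $U\mapsto P^{-1}\log\int e^{PU}$. For the last operation, the three derivatives are
$$
\langle U'\rangle,\qquad\langle U''\rangle+P\,\mathrm{Var}\,U',\qquad\langle U'''\rangle+3P\,\mathrm{Cov}(U'',U')+P^2\langle(U'-\langle U'\rangle)^3\rangle,
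$$
with averages taken under the tilted measure.

*Concentration.* By (C3), $\mathcal F$ is Lipschitz in the supremum norm. In that norm, both $X$ and $f$ are $C/\sqrt P$-Lipschitz functions of their underlying standard Gaussian variables. Hence $\mathcal F(X)$ and $\mathcal F(f)$ each deviate from their mean by more than $x$ with probability at most $2e^{-cPx^2}$. The event (C1) has probability at least $e^{-o(P)}$. With (C2), this forces
$$
\mathbb E\mathcal F(X)\ge\Sigma-\frac\eta4+\frac1P\log|B_\rho|-o(1).\tag{C4}
$$

*Comparison.* Let $f_n$ be defined like $f$, with $n\ge N$ Gaussian rows and normalization $(nP)^{-1/2}$. Let $f_n^a$ be the same process with $\phi(x)$ replaced by the bounded function $\phi(\min(|x|,a))$, where $a\ge1$. The remainder $\chi(x)=\phi(x)-\phi(\min(|x|,a))$ vanishes at 0 and satisfies
$$
|\chi(x)-\chi(x')|\le C|x-x'|\,\big(1_{|x|>a}+1_{|x'|>a}\big).
$$
The sub-Gaussian norm of $1_{|\zeta|>a}$ is at most $C/a$. Thus (9) applies with $A=C/a$ and gives $\mathbb E\|f_n-f_n^a\|_\infty\le C/a$, uniformly in $n\ge N$.

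To pass from $f_n^a$ to $f_{2n}^a$, replace the centered summands $Z_i$, one at a time, by $(Z_i+Z_i')/\sqrt2$, with $Z_i'$ an independent copy. The two random functions have the same mean and covariance, and both are bounded by $Ca$. In Taylor's formula the first and second order terms therefore have equal expectations. By (C3),
$$
|\mathbb E\mathcal F(f_n^a)-\mathbb E\mathcal F(f_{2n}^a)|\le Cn\,P^2a^3(nP)^{-3/2}=Ca^3\sqrt{P/n}.
$$
Sum this over $n=N,2N,4N,\dots$. For fixed $P$, the processes $f_n$ converge in law to $X$ in $C(\mathbb S)$. This is the central limit theorem for random functions with square-integrable Lipschitz constant [24]. We conclude that
$$
|\mathbb E\mathcal F(f)-\mathbb E\mathcal F(X)|\le C/a+Ca^3\sqrt\alpha .
$$

Choose first $a$ and then $\alpha_0$ so that the right side is at most $\eta/4$. By (C4) and concentration, w.h.p.
$$
e^{P\mathcal F(f)}\ge e^{P(\Sigma-3\eta/4)}|B_\rho| .
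$$
The upper bound in (C2) now gives $|\{Df\ge b\}|\ge e^{P(\Sigma-\eta)}|B_\rho|$ for large $P$. ∎

## References

[1] L. Leuzzi, A. Patti and F. Ricci-Tersenghi, *A quantitative analysis of a generalized Hopfield model that stores and retrieves mismatched memory patterns*, arXiv:2204.04520.

[2] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[3] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985).

[4] A. Barra, G. Genovese, P. Sollich and D. Tantari, Phys. Rev. E **97**, 022310 (2018).

[5] A. Bovier, A. C. D. van Enter and B. Niederhauser, J. Stat. Phys. **95**, 181 (1999).

[6] F. Camilli, P. Contucci and E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618.

[7] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[8] A. J. Bray and M. A. Moore, J. Phys. C **13**, L469 (1980).

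[9] E. Gardner, J. Phys. A **19**, L1047 (1986).

[10] G. Biroli and J. Kurchan, Phys. Rev. E **64**, 016101 (2001).

[11] A. Auffinger and G. Ben Arous, Ann. Probab. **41**, 4214 (2013).

[12] E. Subag, Ann. Probab. **45**, 3385 (2017).

[13] D. Belius and M. A. Schmidt, *Complexity of local maxima of given radial derivative for mixed p-spin Hamiltonians*, preprint (2022).

[14] G. Ben Arous and A. Jagannath, Commun. Math. Phys. **361**, 1 (2018).

[15] M. Sellke, *Exponentially slow mixing of the low temperature SK model*, preprint (2025).

[16] OpenAI, *Stretched-exponential barriers for typical SK initial states*, preprint (2026), github.com/openai/math.

[17] A. Bovier and V. Gayrard, *The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution*, arXiv:cond-mat/9507111.

[18] R. Holley and D. Stroock, Commun. Math. Phys. **115**, 553 (1988).

[19] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).

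[20] A. Maillard, G. Ben Arous and G. Biroli, *Landscape complexity for the empirical risk of generalized linear models*, Proc. Mach. Learn. Res. **107**, 287 (2020).

[21] Z. D. Bai and Y. Q. Yin, Ann. Probab. **16**, 863 (1988); L. Wang and D. Paul, J. Multivariate Anal. **126**, 25 (2014).

[22] S. Chatterjee, Ann. Probab. **34**, 2061 (2006).

[23] A. M. Frieze, Discrete Math. **81**, 171 (1990); B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, preprint (2023).

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991); R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[25] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).
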